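# Beyond Direct Labels: Minimax Off-Policy Evaluation via Menu Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many applicants are needed to evaluate priced lending policies when types are hidden and only menu choices, approvals and approved defaults are observed. Anonymous (2026) showed that the default risk of a type cell of mass $g$ has mean squared error of order $(Npg)^{-1}$ under one fixed design and $(Npg^2)^{-1}$ under another. We solve the problem over all designs, including adaptive ones. For planar types with a density bounded above and below on a convex set, the minimax rate is $\min\{1,b/(Npg^2)\}$, where $b$ is the mass of the smallest choice region containing the cell. Every exponent of $g$ between one and two occurs.

We then remove the finite predeclared class from their uniform guarantee. Suppose the type density is bounded and default is $\beta$-Hölder in price. In every fixed dimension, evaluating all priced menus to accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2-1/\beta}\log(1/\varepsilon))$ applicants if $\beta<1$ or the library meets a collinearity condition that we call mirroring. Otherwise it takes $\varepsilon^{-3}$, up to logarithms. One frozen log attains both rates. For finite classes without density or smoothness bounds, mirroring and a choice-only pilot replace the number of basis cells by the number of prices per offer, up to logarithms.

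## 1 Introduction

A lender who changes a fee also changes who takes each offer. Evaluating the change in advance requires the default risk of applicants who would switch, and their types are hidden.

Vo et al. (2026) use local disclosure to learn a scalar cost sensitivity from choices. Anonymous (2026) adds money. An applicant of type $(V,\Gamma)$ values an offer with approval probability $p_a$, burden $e_a$ and transfer $k_a$ at

$$Vp_a-\Gamma e_a-k_a. \tag{1}$$

Varying the transfers of competing offers then controls which types choose a focal offer.

That paper proves two rate theorems. Its Theorem 4 compares two fixed experiments for a cell of mass $g$. A menu that labels the cell gives mean squared error $(Npg)^{-1}$, while menus with constant background mass give $(Npg^2)^{-1}$. Its Theorem 3 evaluates $K$ predeclared policies through $L$ directly labelled cells, with leading error $\sqrt{L\log K/(Np)}$ and no lower bound.

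Neither theorem says what the best experiment is. Consider the applicants who accept an offer at fee $.45$ and leave at fee $.46$. They form a thin strip of types. The five-offer library of Anonymous (2026) cannot label this strip. It can label arbitrarily small rectangles along it, so their broad-design lower bound does not apply. We show that those rectangles do not improve the rate, whereas one additional offer gains the full factor $1/g$.

Which features of a library determine the best attainable accuracy, for one cell and for all prices at once? Our results are as follows.

- **One cell, all designs.** Theorem 1 gives the minimax rate for every planar library and every cell, in terms of the cell's *menu hull*. Propositions 1 and 2 treat general type laws and higher dimensions.
- **All prices, one log.** Theorem 2 gives the sample complexity of evaluating a continuum of priced menus. For Lipschitz default in the plane it is $\varepsilon^{-3}$ up to logarithms. The earlier uniform bound, applied to a grid, gives $\varepsilon^{-5}$.
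- **Finite classes, no regularity.** Theorem 3 replaces $L$ by the number $P$ of prices per offer, using mirrors and a pilot. On a product grid of prices this lowers the cost from $P^3$ to $P$, up to logarithms. No non-adaptive log can do so.

## 2 Priced Menus and Hidden Cells

### 2.1 Problem formulation

We use the post-rejection model of Anonymous (2026) in one stratum and allow any type dimension $d\ge2$. Initial approvals involve only an ordinary bounded mean and are omitted.

**Library and types.** A finite library $\mathcal A$ consists of offers and an exit $\varnothing$. Its members have distinct vectors $z_a\in\mathbb R^d$, with $z_\varnothing=0$. Model (1) has $z_a=(p_a,-e_a)$. Types $\theta$ are iid from a law $F$ on a known convex body $\Theta$. Hyperplanes have $F$-mass zero, so ties can be ignored. We write $|\cdot|$ for volume.

**Response and outcome.** A menu assigns transfers $k_a\in\mathbb R\cup\{\infty\}$, not all infinite. The applicant selects $S=\arg\max_a(\theta^\top z_a-k_a)$. Since $\Theta$ is bounded, a large finite transfer can stand in for $\infty$. A selected offer is approved, $T=1$, independently with known probability $p_S>0$. An approved applicant defaults, $D=1$, with unknown probability $q_S(\theta,k_S)$. We observe $(k,S,T,TD)$.

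Two assumptions of the earlier paper are built in. Calibration may move the exit's transfer, and unchosen transfers do not affect default.

**Designs.** Each of $N$ applicants sees one menu. An *adaptive* design may choose it using all earlier records and independent randomness. A *frozen log* fixes all menus in advance.

**Focal regions.** Fix an offer $s$ and put $v_a=z_s-z_a$. The sets of types that can be made to choose $s$ are

$$\mathcal R_s=\Big\{\bigcap_{a\ne s}\{\theta:v_a^\top\theta\ge c_a\}\ :\ c_a\in[-\infty,\infty)\Big\}.$$

The transfers $k_s=t$ and $k_a=t-c_a$ realize such a region at any focal price $t$. This is the transfer matching of Anonymous (2026, Lemma 1). The family $\mathcal R_s$ is closed under intersection, translation and positive dilation.

### 2.2 Target moments

Write $m_s(B,t)=\int_Bq_s(\theta,t)\,dF$. A set $B$ of mass $g>0$ has risk $q_B=m_s(B,t)/g$.

Policies use a sublibrary $\mathcal A_0\subseteq\mathcal A$ containing the exit and at least one offer. Let $p_0$ be the least approval probability of its offers. A *target menu* $\pi$ has free exit, and either omits each offer $s\in\mathcal A_0$ or gives it a price $t_s$ in a fixed compact interval $I$. If $R_{\pi,s}$ is the region choosing $s$, the approval and default masses are

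$$A_\pi=\sum_sp_sF(R_{\pi,s}),\qquad M_\pi=\sum_sp_s\,m_s(R_{\pi,s},t_s). \tag{2}$$

An estimator is *$\varepsilon$-accurate* on a class if it estimates both masses within $\varepsilon$ for all menus in the class simultaneously. The guarantee then extends to mixtures of these menus and to a menu selected from the data.

Ratios are handled as follows. Let $0\le m\le g$, and let $\hat x$ minimize $|\hat m-x\hat g|$ over $[0,1]$. The functions $|\hat m-x\hat g|$ and $|m-xg|$ differ there by at most $|\hat m-m|+|\hat g-g|$. Hence

$$|\hat x-m/g|\le 2\big(|\hat m-m|+|\hat g-g|\big)/g. \tag{3}$$

In particular, $\varepsilon$-accuracy gives each default rate $M_\pi/A_\pi$ within $4\varepsilon/A_\pi$.

### 2.3 Cells, menu hulls and mirrors

**Definition 1 (Cell and menu hull).** A *cell with $r$ reversed faces* is a set of positive mass of the form
$$B=(\Theta\cap R_0)\setminus(H_1\cup\dots\cup H_r),$$
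where $R_0\in\mathcal R_s$ and each $H_i$ is a half-space $\{v_a^\top\theta\ge c\}$. Its *menu hull* is the smallest focal region containing it,
$$B^\ast=\bigcap_{a\neq s}\Big\{\theta:v_a^\top\theta\ge\inf_{y\in B}v_a^\top y\Big\}.$$
We write $g=F(B)$ and $b=F(B^\ast)$.

Cells are convex. A set whose indicator is spanned by finitely many focal indicators is, up to null sets, a finite disjoint union of cells. To see this, cut along all the hyperplanes involved.

The information that one menu can carry about a shift of risk on $B$ is governed by
$$\mathcal I(B)=\sup_{R\in\mathcal R_s}\frac{F(R\cap B)^2}{F(R)},\qquad 0/0:=0.$$
Call $F$ *$\kappa$-regular* if its density on $\Theta$ lies in $[f_0,\kappa f_0]$ for some $f_0>0$. In the plane, no region does much better than the hull.

**Lemma 1 (Hull inequality).** *If $d=2$ and $F$ is $\kappa$-regular, every cell satisfies $g^2/b\le\mathcal I(B)\le169\kappa^3g^2/b$.*

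Uniform evaluation depends on whether thin strips along target boundaries can be isolated.

**Definition 2 (Mirrored library).** The library is *mirrored* if, for every offer $s\in\mathcal A_0$ and every $a\in\mathcal A_0\setminus\{s\}$, there is an $a'\in\mathcal A$ such that $z_s$ lies strictly between $z_a$ and $z_{a'}$.

Equivalently, $v_{a'}$ is a negative multiple of $v_a$. Mirrors need only be available during calibration. Fewer than $|\mathcal A_0|^2$ extra offers suffice, when such offers can be made truthfully.

An *orthant* is a focal region defined by linearly independent normals, so it has at most $d$ constraints. The next reduction is known from Varchenko & Gelfand (1987). Appendix A.2 includes its short proof.

**Lemma 2 (Orthant expansion).** *Off finitely many hyperplanes, $\mathbf 1_{R_{\pi,s}}$ is a signed sum of at most $2^{(d+1)|\mathcal A_0|}$ indicators of orthants with normals among $\{v_a:a\in\mathcal A_0\setminus\{s\}\}$.*

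## 3 Optimal Calibration Designs

### 3.1 The rare-cell rate over all designs

Fix $s$ and $t$, and put $p=p_s$. For known $F$, define
$$\mathfrak R(N;B)=\inf_{\text{adaptive design},\ \hat q}\ \sup_q\ \mathbb E(\hat q-q_B)^2 ,$$
where the supremum is over all measurable default probabilities.

**Theorem 1 (Menu-hull rate).** *Let $d=2$ and let $F$ be $\kappa$-regular. For every library, every cell $B$ with $r$ reversed faces, and every $N\ge1$,*

$$\frac1{2^{15}\kappa^3}\min\Big\{1,\frac{b}{Npg^2}\Big\}\ \le\ \mathfrak R(N;B)\ \le\ 4^r\min\Big\{1,\frac{b}{Npg^2}\Big\}. \tag{4}$$

*A frozen log and an estimator that do not use $F$ attain $16$ times the upper bound.*

*If $B$ is instead a disjoint union of cells $B_1,\dots,B_J$ with masses $g_i$ and hull masses $b_i$, then*
$$\mathfrak R(N;B)\asymp F(B)^{-2}\sum_{i=1}^J\min\{g_i^2,\ b_i/(Np)\},$$
*with constants depending only on $\kappa$, $J$ and the numbers of reversed faces.*

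The optimal design performs inclusion and exclusion inside the hull:

$$\mathbf 1_B=\sum_{U\subseteq\{1,\dots,r\}}(-1)^{|U|}\,\mathbf 1_{B^\ast\cap\bigcap_{i\in U}H_i}\qquad\text{on }\Theta. \tag{5}$$

The direct and broad rates are the endpoints $b=g$ and $b\asymp1$. The lower bound needs no background-mass assumption and allows shrinking regions and adaptivity. Its constant does not depend on the library.

The proof evaluates a modulus that is valid for any type law. Suppose designs may use only focal regions in some family $\mathcal R\subseteq\mathcal R_s$. Define

$$\omega(B)=\sup\Big\{\int_B\varphi\,dF:\ |\varphi|\le1,\ \ \Big|\int_R\varphi\,dF\Big|\le\sqrt{\frac{F(R)}{Np}}\ \ \text{for all }R\in\mathcal R\Big\}. \tag{6}$$

**Proposition 1 (General type laws).** *For every $d$, $F$, $\mathcal R$ and measurable $B$ of mass $g>0$,*
$$\frac{\omega(B)^2}{128\,g^2}\le\mathfrak R(N;B)\le\frac{\omega(B)^2}{g^2}.$$

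This is an instance of the duality between two-point bounds and linear estimators (Section 5). It contains both rates of the earlier Theorem 4. For $\mathcal R=\{B\}$ we get $\omega=\min\{g,\sqrt{g/(Np)}\}$. For a fixed broad span, the span identity and test functions proportional to $\mathbf 1_B$ give $\omega\asymp\min\{g,(Np)^{-1/2}\}$.

Lemma 1 is specific to the plane. In higher dimensions, the most informative single menu still determines the rate for interior cells.

**Proposition 2 (Higher dimensions).** *Let $F$ be $\kappa$-regular. Let $B$ be a cell with $r$ reversed faces, at distance at least $r_0>0$ from the boundary of $\Theta$. Then*
$$\mathfrak R(N;B)\asymp\min\{1,\ 1/(Np\,\mathcal I(B))\},$$
*with constants depending only on $d$, $r$, $\kappa$ and $\operatorname{diam}(\Theta)/r_0$.*

### 3.2 All priced menus from one log

**Assumption 1 (Bounded density and smooth price response).** The unknown law $F$ has density at most $\kappa/|\Theta|$, where $\kappa\ge1$. Each $q_a(\theta,\cdot)$ has $\lceil\beta\rceil-1$ derivatives on $I$, and the last is Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $H$. Here $\beta,H>0$.

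No smoothness in $\theta$ is required. The next condition is used only for lower bounds.

**Assumption 2 (Relevant price range).** Some $\theta_0\in\operatorname{int}\Theta$ has $\theta_0^\top z_s\in\operatorname{int}I$ for every offer $s\in\mathcal A_0$.

Let $N^\ast(\varepsilon)$ be the least $N$ for which some adaptive design and estimator are $\varepsilon$-accurate on all target menus with probability at least $2/3$, for every instance obeying Assumption 1.

**Theorem 2 (Minimax evaluation of all prices).** *Under Assumptions 1 and 2, the following hold as $\varepsilon\to0$.*

*(a) If the library is mirrored, or if $\beta<1$, then*
$$N^\ast(\varepsilon)\asymp\varepsilon^{-2-1/\beta}\log(1/\varepsilon).$$

*(b) If the library is not mirrored and $\beta\ge1$, then*
$$\varepsilon^{-3}\log(1/\varepsilon)\lesssim N^\ast(\varepsilon)\lesssim\varepsilon^{-3}\log^{4d+4}(1/\varepsilon).$$

*Constants depend only on the library, $\Theta$, $I$, $\kappa$, $\beta$ and $H$. One frozen log attains the upper bounds. The lower bounds hold even when $F$ is known to be uniform.*

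The rate in (a) is the classical cost of estimating one univariate Hölder curve in supremum norm (Stone, 1982). In that case hidden types and strategic choice cost only a constant factor.

For $\beta>1$, a single missing mirror raises the exponent to three. This happens even if every target offer is interior to the convex hull of the library, which is the condition for bounded cells in Anonymous (2026, Theorem 1).

The design measures dyadic boxes of all shapes. The default mass of a box of mass $g$ varies in price with Hölder constant at most $Hg$, so small boxes need few prices. By comparison, a single planar grid with $\beta=1$ has $\varepsilon^{-2}$ cells at each of $\varepsilon^{-1}$ prices. The earlier bound then requires about $L/\varepsilon^2=\varepsilon^{-5}$ applicants.

### 3.3 Finite classes without regularity

We now drop Assumptions 1 and 2. A *choice-only pilot* is an adaptive first phase that reads choices but no approvals or defaults. Its applicants count toward $N$.

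**Theorem 3 (Prices in place of cells).** *Let $\Pi$ consist of $K$ target menus, in which each offer takes at most $P$ prices. Let $F$ and $q$ be arbitrary and unknown, and let $\varepsilon,\delta\in(0,1/2)$.*

*(a) If the library is mirrored, a choice-only pilot followed by one frozen log is $\varepsilon$-accurate on $\Pi$ with probability at least $1-\delta$, using*
$$N\le C(d,|\mathcal A_0|)\ \frac{P\,\log^{3d}(2K)\,\log(2K/\delta)}{p_0\,\varepsilon^2}.$$

*(b) Let $d=2$. Let $\Pi$ be the $P^3$ menus given by a product grid of prices for three offers with non-collinear vectors. Suppose that in each menu some interior type is indifferent among the three offers and strictly prefers them to exit. For $\varepsilon\le\varepsilon_0$, being $\varepsilon$-accurate with probability $2/3$ on every instance requires $N\ge cP/\varepsilon^2$ for any design, and $N\ge cP^3/\varepsilon^2$ for a frozen log without a pilot. Here $c,\varepsilon_0>0$ depend only on the library.*

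In (b), each price of an offer carries $P^2$ linearly independent regions. A covering basis therefore has $L\ge P^3$ arms, and the earlier Theorem 3 requires at least order $P^3/\varepsilon^2$ applicants. Part (b) shows that this cost is unavoidable under that theorem's protocol. Part (a) reduces it to the optimal $P/\varepsilon^2$, up to logarithms, and still commits to the design before any default is seen.

## 4 Worked Example

Take the five-offer library of Anonymous (2026). The focal offer has $(p,e)=(.8,.5)$, and its competitors are $(.6,.5)$, $(1,.5)$, $(.8,.3)$, $(.8,.7)$ and exit. Focal regions are axis-parallel rectangles intersected with a half-plane $\{.8V-.5\Gamma\ge c\}$. Let $F$ be uniform on $[1,2]^2$.

**Marginal applicants.** For $0<h,w\le1/4$, consider
$$B=\{|V-1.5|\le h/2,\ \ .45\le .8V-.5\Gamma<.45+w/2\}.$$
These applicants prefer the offer to exit at fee $.45$ but not at fee $.45+w/2$. The cell has one reversed face and mass $g=hw$. Its hull is the trapezoid
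$$\{|V-1.5|\le h/2,\ \ 1.5-.8h-w\le\Gamma\le1.6V-.9\},$$
so $b=g+.8h^2$.

For $g\le1/256$ and $\gamma\in[0,1/2]$, take $h=g^\gamma/4$ and $w=g/h$. Theorem 1 gives
$$\mathfrak R(N;B)\asymp\min\{1,\ 1/(Np\,g^{2-2\gamma})\}.$$
This one library therefore realizes every exponent between the direct and broad rates.

**One mirror.** Add the offer $(.96,.6)$, which mirrors the exit. Then $b=g$, and the rate becomes $\min\{1,1/(Npg)\}$ for every $\gamma$.

The same offer helps uniform evaluation. Let $\mathcal A_0=\{s,\varnothing\}$, $\beta=2$ and $.45\in\operatorname{int}I$. By Theorem 2, it lowers the cost of evaluating all fees from $\varepsilon^{-3}$ to $\varepsilon^{-5/2}$, up to logarithms.

## 5 Related Work

**Strategic evaluation and screening.** The model, transfer matching, signed spans and the direct-versus-broad comparison are due to Anonymous (2026), who builds on Vo et al. (2026). Karlan & Zinman (2009) randomize offered and contracted rates to separate selection from price effects on default. Chassang et al. (2012) design trials in which choices reveal types. Lee & Salanié (2018) identify multivalued treatment effects by expanding selection rules in threshold indicators. We add finite-sample rates that are optimal over the menus a given library can produce.

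**Learning from choices.** Kleinberg & Leighton (2003) give the classical lower bound for posted prices. Castiglioni et al. (2026) learn a multivariate distribution function from $\varepsilon^{-3}\log^{O(d)}(1/\varepsilon)$ adaptive one-bit orthant queries. This is the closest uniform result we know. Our use of dyadic boxes and the pilot's search for heavy boxes follow their ideas and those of sparse grids (Smolyak, 1963). Their problem has no price-dependent outcome, and repeating their procedure at each price would cost $\varepsilon^{-3-1/\beta}$. Theorem 2 has a smaller exponent for every $\beta$. Dai et al. (2026) show that two-option menus nearly match full feedback in dynamic pricing, a gain related to ours from mirrors.

**Linear functionals and design.** Proposition 1 adapts the design principle of Elfving (1952) and the modulus method of Donoho & Liu (1991), Juditsky & Nemirovski (2009) and Polyanskiy & Wu (2019). The new step is to evaluate the modulus geometrically. Maximal triangles and random translations are standard tools of convexity. Lemma 5 below is a version of the logarithmic cost of recovering many noisy bits (Feige et al., 1994).

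## 6 Conclusion and Discussion

In the plane, the menu hull determines the best rate for a rare cell. In every dimension, mirrors and price smoothness determine the exponent for evaluating all priced menus. In both problems, adaptivity gains at most logarithmic factors.

Theorems 1 and 2(a) are sharp up to constants. Theorems 2(b) and 3(a) leave logarithmic gaps. Our upper-bound constants can grow exponentially with library size and dimension. We count applicants and do not charge for subsidies. All results rely on closed menus and on the exclusion of unchosen transfers from default.

## A Proofs for Menu Geometry

### A.1 Proof of Lemma 1

Taking $R=B^\ast$ gives the lower bound. For the upper bound, fix $R\in\mathcal R_s$ with $\lambda=|R\cap B|/|B|>0$. Let $\triangle$ be a triangle of largest area in the closure of $R\cap B$, and let $x$ be its centroid. Then $\triangle\subseteq R\cap\Theta$.

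Let $\alpha_i(y)$ be the barycentric coordinates of $y$. Replacing vertex $i$ by $y$ gives a triangle of area $|\alpha_i(y)|\,|\triangle|$. By maximality, $R\cap B$ lies in $\{\alpha_1,\alpha_2,\alpha_3\le1\}$, a triangle of area $4|\triangle|$. Hence $|\triangle|\ge\lambda|B|/4$. Since $B$ is convex, every $y\in B$ then has
$$|\alpha_i(y)|\le|B|/|\triangle|\le4/\lambda.$$

Put $\rho=13/\lambda$. The dilate $x+\rho(\triangle-x)$ equals $\{\min_i\alpha_i\ge(1-\rho)/3\}$, so it contains $B$. The focal region $x+\rho(R-x)$ therefore contains $B$, and hence $B^\ast$. By convexity, $\Theta\subseteq x+\rho(\Theta-x)$. It follows that $|B^\ast\cap\Theta|\le\rho^2|R\cap\Theta|$, that is,
$$\frac{|R\cap B|^2}{|R\cap\Theta|}\le169\,\frac{|B|^2}{|B^\ast\cap\Theta|}.$$
Passing from areas to masses costs at most a factor $\kappa^3$. □

### A.2 Proof of Lemma 2

The indicator is a product of at most $|\mathcal A_0|$ factors $h_a=\mathbf 1\{v_a^\top\theta\ge c_a\}$. If their normals are dependent, take a minimal dependent set $Z$. Then $|Z|\le d+1$ and $\sum_{a\in Z}\lambda_av_a=0$ with all $\lambda_a\neq0$.

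The sum $\sum_Z\lambda_a(v_a^\top\theta-c_a)$ is constant in $\theta$. After changing the sign of $\lambda$ if needed, it is nonpositive, so its terms cannot all be positive. Off the hyperplanes this gives
$$\prod_{\lambda_a>0}h_a\prod_{\lambda_a<0}(1-h_a)=0.$$
Expanding writes $\prod_Zh_a$ as a signed sum of fewer than $2^{d+1}$ shorter products. Substitute and repeat. Degrees fall at each step, so the recursion has depth at most $|\mathcal A_0|$. □

### A.3 Strips without a mirror

Suppose no $v_{a'}$ is a negative multiple of $v_a$. Use orthonormal coordinates $(u,y)\in\mathbb R\times\mathbb R^{d-1}$ centred at $\theta_0$, with $u$ increasing along $v_a$. Let $Y=[-\rho,\rho]^{d-1}$, with $\rho$ so small that $Q=[-\rho,2\rho]\times Y\subseteq\Theta$.

Take disjoint intervals $[u_i-h,u_i+h)\subseteq[-\rho,\rho]$. Let $\varphi_i$ equal $1/4$ on $[u_i,u_i+h)\times Y$, equal $-1/4$ on $[u_i-h,u_i)\times Y$, and vanish elsewhere.

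**Lemma 3.** *There is a constant $\Lambda$, depending only on the library and $\rho$, such that every $R\in\mathcal R_s$ satisfies*
$$\sum_i\Big(\int_R\varphi_i\,d\theta\Big)^2\le\Lambda h^2\,|R\cap\Theta|.$$

*Proof.* Let $w(u)$ be the $(d-1)$-volume of $\{y\in Y:(u,y)\in R\}$, and let $w^\ast=\sup_{|u|\le\rho}w(u)$.

Each constraint of $R$ reads $\alpha u+\xi^\top y\ge c$. If $\xi=0$, then $\alpha>0$ by hypothesis, and increasing $u$ removes no points from the slice. If $\xi\neq0$, increasing $u$ by $\tau$ removes at most a slab of $Y$ of width $|\alpha|\tau/\|\xi\|$. Hence there is a $\Lambda$, independent of the offsets, with
$$w(u+\tau)\ge w(u)-\Lambda\tau\qquad(\tau\ge0).$$
Enlarge $\Lambda$ so that $(2\rho)^{d-1}/\Lambda\le\rho$. Integrating over $0\le\tau\le w(u)/\Lambda$ and taking the supremum over $|u|\le\rho$ gives $|R\cap\Theta|\ge(w^\ast)^2/(2\Lambda)$.

By Brunn's theorem, $w^{1/(d-1)}$ is concave on its support. So $w$ is unimodal, and its total variation on $[-\rho,\rho]$ is at most $2w^\ast$. Therefore
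$$\sum_i\Big|\int_R\varphi_i\,d\theta\Big|\le\frac14\int_0^h\sum_i|w(u_i+\tau)-w(u_i-h+\tau)|\,d\tau\le\frac{hw^\ast}2 .$$
Square this and use the volume bound. □

## B Proofs for Rare-Cell Rates

### B.1 Information in an adaptive log

**Lemma 4.** *Fix $F$ and a design. Let $q,q'$ take values in $[1/4,3/4]$ and differ only at offer $s$. Let $(R_n,t_n)$ be the focal region and price shown to applicant $n$. Then*
$$\mathrm{KL}(\mathbb P_q\|\mathbb P_{q'})\le6p_s\,\mathbb E_q\sum_{n=1}^N\frac{\big(\int_{R_n}(q_s-q_s')(\theta,t_n)\,dF\big)^2}{F(R_n)} .$$

*Proof.* Given the past and the menu, the two laws differ only in the default of an approved applicant who chose $s$. This event has probability $p_sF(R_n)$. On it, default is Bernoulli with mean $m_s(R_n,t_n)/F(R_n)\in[1/4,3/4]$. Bernoulli laws with means $x,y$ in this range have divergence at most $(x-y)^2/(y(1-y))\le6(x-y)^2$. Apply the chain rule. □

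### B.2 Proof of Proposition 1

**Lower bound.** Let $\varphi$ be feasible in (6). Compare $q\equiv1/2$ with the instance that has $q_s=1/2+\varphi/4$ at all prices. Lemma 4 bounds the divergence by $3/8$, so Pinsker's inequality bounds the total variation by $1/2$. The cell risks differ by $\Delta=\int_B\varphi\,dF/(4g)$. Le Cam's two-point bound gives risk at least $\Delta^2(1-\mathrm{TV})/4\ge\Delta^2/8$. Take the supremum over $\varphi$.

**Upper bound.** On $L^1(F)$, define the seminorm
$$\|f\|_\ast=\inf_c\Big\{\Big\|f-\sum_Rc_R\mathbf 1_R\Big\|_{L^1(F)}+\sum_R|c_R|\sqrt{F(R)/(Np)}\Big\},$$
where $c$ has finite support in $\mathcal R$. By Hahn–Banach, some linear functional is dominated by $\|\cdot\|_\ast$ and equals $\|\mathbf 1_B\|_\ast$ at $\mathbf 1_B$. Since $\|f\|_\ast\le\|f\|_{L^1(F)}$, this functional is integration against some $\varphi$ with $|\varphi|\le1$. Since $\|\mathbf 1_R\|_\ast\le\sqrt{F(R)/(Np)}$, this $\varphi$ is feasible. Thus $\|\mathbf 1_B\|_\ast\le\omega(B)$.

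Given $c$, put $W=\sum_R|c_R|\sqrt{F(R)}$. Show region $R$ at price $t$ with probability $\rho_R=|c_R|\sqrt{F(R)}/W$. Estimate $m_s(B,t)$ by averaging the scores
$$c_R\,\mathbf 1\{S=s\}\,TD/(p\rho_R).$$
If $W=0$, use the estimate zero.

The bias is at most $\|\mathbf 1_B-\sum c_R\mathbf 1_R\|_{L^1(F)}$. A score has second moment at most $\sum c_R^2F(R)/(p\rho_R)=W^2/p$. The root mean squared error is therefore at most the expression minimized in $\|\mathbf 1_B\|_\ast$. Take the infimum over $c$ and divide by $g$. □

### B.3 Proof of Theorem 1

The function $\varphi=\min\{1,(Np\,\mathcal I(B))^{-1/2}\}\mathbf 1_B$ is feasible in (6). Conversely, (5) has $2^r$ terms, each a focal region of mass at most $b$. These two facts give

$$g\min\{1,(Np\,\mathcal I(B))^{-1/2}\}\le\omega(B)\le\min\{g,\ 2^r\sqrt{b/(Np)}\}. \tag{7}$$

Lemma 1 and Proposition 1 now yield (4), because $128\cdot169<2^{15}$.

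If $F$ is unknown, assign the $2^r$ regions of (5) uniformly at random. Average the scores $\pm2^r\mathbf 1\{S=s\}$ and $\pm2^r\mathbf 1\{S=s\}TD/p$, with the signs of (5). The averages are unbiased for $g$ and $m_s(B,t)$, and each has variance at most $4^rb/(Np)$. By (3), the ratio estimate has mean squared error at most $16\cdot4^rb/(Npg^2)$. Its error is also at most one.

For a disjoint union, $\omega(B)\le\sum_i\omega(B_i)$. The test function above for $B_i$ is supported on $B_i$, so it is also a test function for $B$ with the same value. With Lemma 1 this gives
$$\omega(B)\ge\min\{g_i,\sqrt{b_i/(Np)}\}/(13\kappa^{3/2})\qquad\text{for each }i.$$
Apply Proposition 1. □

### B.4 Proof of Proposition 2

The left side of (7) holds in every dimension and gives the lower bound.

For the upper bound, fix $R\in\mathcal R_s$ such that $B'=R\cap B$ has positive volume. Draw $X$ uniformly from $B-B$. The inequality of Rogers & Shephard (1957) states that $|B-B|\le\binom{2d}d|B|$ for convex bodies. For every $\theta\in B$,
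$$\mathbb P(\theta\in B'+X)=\frac{|B'|}{|B-B|}=:\mu,\qquad\mu\ge\frac{F(R\cap B)}{4^d\kappa g}.$$

Since $B$ avoids the boundary of $\Theta$, convexity gives $B=R_0\setminus\bigcup_iH_i$. So $B\cap(B'+X)$ is a focal region inside $R+X$ with $2r$ half-spaces removed. Expanding as in (5), every feasible $\varphi$ satisfies
$$\mu\int_B\varphi\,dF=\mathbb E\int_{B\cap(B'+X)}\varphi\,dF\le4^r\,\mathbb E\sqrt{F(R+X)/(Np)} .$$

Fix $x\in B'$ and put $\rho=2\operatorname{diam}(\Theta)/r_0$. The set $R\cap(\Theta-X)$ lies within distance $2\operatorname{diam}(\Theta)$ of $x$. Shrinking it about $x$ by the factor $\rho$ moves it into $R\cap\Theta$. Hence $F(R+X)\le\kappa\rho^dF(R)$.

Combining these bounds gives $\omega(B)^2/g^2\lesssim F(R)/(Np\,F(R\cap B)^2)$. Optimize over $R$, use $\omega(B)\le g$, and apply Proposition 1. □

## C Proofs for Uniform Evaluation

To *measure* $(R,t)$ with $n$ applicants, show them the corresponding menu and average $\mathbf 1\{S=s\}$ and $\mathbf 1\{S=s\}TD/p_s$. Both scores lie in $[0,1/p_0]$ and have second moment at most $F(R)/p_0$. By Bernstein's inequality, with probability at least $1-4e^{-\lambda}$ the estimates of $F(R)$ and $m_s(R,t)$ both have error at most

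$$\sqrt{\frac{2F(R)\lambda}{np_0}}+\frac{\lambda}{np_0}. \tag{8}$$

For both upper bounds we fix an offer $s\in\mathcal A_0$ and linearly independent target normals $v_1,\dots,v_\ell$, with $\ell\le d$. There are boundedly many such choices, and each receives its own applicants. By (2) and Lemma 2, it suffices to estimate the mass and default mass of every relevant orthant with these normals to within a small constant times $\varepsilon$.

A *box* is a set $\{c_i\le v_i^\top\theta<c_i'\text{ for all }i\}$. Its indicator is a signed sum of at most $2^d$ orthant indicators. In a mirrored library, the box is itself a focal region up to a null set.

### C.1 Proof of Theorem 2: upper bounds

**Dyadic boxes.** Rescale each $v_i^\top\theta$ by an increasing affine map to range over $[0,1]$ on $\Theta$. For $j\in\mathbb N_0^\ell$, let the boxes of *level* $j$ be products of dyadic intervals of lengths $2^{-j_i}$. Put $|j|=\sum_i j_i$ and $g_j=2^{-|j|}$. Level $j$ has $1/g_j$ boxes. Each has mass $O(g_j)$, because the normals are independent and the density is bounded.

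By the binary expansion of $1-c$, an interval $[c,1]$ is, up to a null set, a disjoint union of dyadic intervals with at most one of each length. Taking products, every orthant is almost surely a disjoint union of at most one box from each level.

Put $\varepsilon_j=\eta(1+|j|)^{-d-1}$, where $\eta$ is a small constant times $\varepsilon$. At most $(n+1)^{d-1}$ levels have $|j|=n$, so $\sum_j\varepsilon_j\le2\eta$. It is therefore enough to estimate every level-$j$ box to within $O(\varepsilon_j)$, uniformly in price.

If $g_j\le\varepsilon_j$, the estimate zero suffices. Call the remaining levels *active*. They satisfy $|j|=O(\log(1/\varepsilon))$.

**Prices.** At an active level, split $I$ into $\lceil(g_j/\varepsilon_j)^{1/\beta}\rceil$ equal pieces. On each piece, use polynomial interpolation at $\lceil\beta\rceil$ equally spaced nodes. The absolute interpolation weights sum to a constant depending only on $\beta$.

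Interpolation reproduces Taylor polynomials of degree $\lceil\beta\rceil-1$, so it approximates each $q_s(\theta,\cdot)$ within $O(\varepsilon_j/g_j)$. Integrating over a level-$j$ box $B$, it approximates $m_s(B,\cdot)$ within $O(\varepsilon_j)$.

**Sampling.** Put $\gamma_j=g_j$ in the mirrored case and $\gamma_j=1$ otherwise. At each node, measure each box in the mirrored case, or each of its orthants otherwise, with
$$n_j=\lceil\gamma_j\lambda/(p_0\varepsilon_j^2)\rceil$$
applicants. Measured regions have mass $O(\gamma_j)$, and $\gamma_j>\varepsilon_j$. So the error (8) is $O(\varepsilon_j)$, and interpolation preserves this order.

The number of measurements is polynomial in $1/\varepsilon$. Taking $\lambda=C\log(1/\varepsilon)$ makes all of them accurate with probability at least $2/3$. The design uses no data.

**Cost.** The number of applicants is
$$N\lesssim\log(1/\varepsilon)\sum_{j\text{ active}}\frac{\gamma_j}{g_j}\Big(\frac{g_j}{\varepsilon_j}\Big)^{1/\beta}\varepsilon_j^{-2}.$$
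Each summand equals $\eta^{-2-1/\beta}\,2^{-\nu|j|}$ times a fixed power of $1+|j|$. Here $\nu=1/\beta$ in the mirrored case and $\nu=1/\beta-1$ otherwise. In case (a) we have $\nu>0$, so the sum is $O(\varepsilon^{-2-1/\beta})$.

In case (b), $(g_j/\varepsilon_j)^{1/\beta}\le g_j/\varepsilon_j$, so each summand is at most $\varepsilon_j^{-3}$. The sum is then at most
$$\eta^{-3}\sum_{n\le C\log(1/\varepsilon)}(n+1)^{4d+2}\lesssim\varepsilon^{-3}\log^{4d+3}(1/\varepsilon).\qquad\square$$

### C.2 Proof of Theorem 2: lower bounds

For $\sigma\in\{0,1\}^J$, let $\sigma^i$ denote $\sigma$ with bit $i$ flipped.

**Lemma 5.** *Suppose that $J^{-1}\sum_i\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})\le\bar K$ and $\mathbb P_\sigma(\hat\sigma=\sigma)\ge2/3$ for every $\sigma$. Then $\bar K\ge\frac14\log J-1$.*

*Proof.* Under $\mathbb P_\sigma$, let $L_i$ be the likelihood ratio of $\mathbb P_{\sigma^i}$ to $\mathbb P_\sigma$. Since $(\log L_i)_+\le L_i$,
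$$\mathbb E_\sigma(-\log L_i)_+\le\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})+1.$$
By Markov's inequality, the average of the $(-\log L_i)_+$ is at most $4(\bar K+1)$ with probability at least $3/4$. On that event, Jensen's inequality gives $\sum_iL_i\ge W:=Je^{-4(\bar K+1)}$. Hence
$$\frac23\le\mathbb P_\sigma(\hat\sigma=\sigma)\le\frac14+\frac1W\sum_i\mathbb P_{\sigma^i}(\hat\sigma=\sigma).$$
Averaged over $\sigma$, the last sum is the probability of erring in exactly one bit, which is at most $1/3$. Thus $W\le1$. □

Take $F$ uniform. In both constructions below, $q_s=1/2+\sum_i\sigma_i\varphi_i$ and all other default probabilities equal $1/2$. All values lie in $[1/4,3/4]$.

**Price perturbations.** Fix an offer $s\in\mathcal A_0$. By Assumption 2, $I$ contains an interval $I'$ below $\theta_0^\top z_s$. If only $s$ and exit are shown, with $t_s\in I'$, then $s$ is chosen with probability at least some $c_0>0$.

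Choose $J\asymp1/h$ points $t_i\in I'$ spaced $2h$ apart. Let $\psi$ be a smooth bump supported in $(-1,1)$, with $0\le\psi\le\psi(0)=1$. Put
$$\varphi_i(t)=c_1h^\beta\psi((t-t_i)/h).$$
For small enough $c_1$, Assumption 1 holds for every $\sigma$.

The menu with price $t_i$ has a default mass that depends only on $\sigma_i$. Its two values differ by at least $p_sc_0c_1h^\beta$. Choose $h$ to make this bound equal to $3\varepsilon$. An $\varepsilon$-accurate estimator then recovers $\sigma$.

Each price lies in the support of at most one bump, so Lemma 4 gives $\bar K\lesssim N\varepsilon^2/J$. By Lemma 5,
$$N\gtrsim\varepsilon^{-2}J\log J\asymp\varepsilon^{-2-1/\beta}\log(1/\varepsilon).$$
This bound holds for every library.

**Strip perturbations.** Let $(s,a)$ be a target pair without a mirror. Use the functions $\varphi_i$ of Appendix A.3, with $J=\lfloor\rho/h\rfloor$. They do not depend on price, so Assumption 1 holds.

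Let $\pi_i$ show only $s$, $a$ and exit, with
$$t_a=\theta_0^\top z_a-\tau,\qquad t_s=\theta_0^\top z_s-\tau+\|v_a\|u_i.$$
Take $\tau=0$ if $a=\varnothing$, and a small fixed $\tau>0$ otherwise. For small fixed $\rho$, the offers' prices lie in $I$, and $a$ is at least as good as exit throughout $Q$. A type in $Q$ then chooses $s$ exactly when $u\ge u_i$.

Every $\varphi_{i'}$ with $i'\neq i$ integrates to zero over this set. So $M_{\pi_i}$ equals a known number plus
$$\sigma_i\,p_sh(2\rho)^{d-1}/(4|\Theta|).$$
Choose $h\asymp\varepsilon$ to make this gap $3\varepsilon$. Again, $\varepsilon$-accuracy recovers $\sigma$.

Lemmas 3 and 4 give $\bar K\lesssim Nh^2/J$ for every adaptive design. Lemma 5 yields $N\gtrsim\varepsilon^{-3}\log(1/\varepsilon)$. □

### C.3 Proof of Theorem 3(a)

**Boxes.** Along each $v_i$, the class uses at most $K$ thresholds. Add dummy thresholds so that they cut the line into $2^G$ intervals, where $G=\lceil\log_2(K+1)\rceil$. Group consecutive intervals dyadically.

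Products of these groups give a partition into boxes for each level $j\in\{0,\dots,G\}^\ell$. Every required orthant is a disjoint union of at most one box per level. There are $O(K^d)$ boxes in total.

Put $\eta=c\varepsilon/(G+1)^d$ and $\lambda=C\log(2K/\delta)$. We may assume $P\le K$. For large enough $C$, a union bound makes all the estimates below accurate simultaneously, with probability at least $1-\delta$.

**Pilot.** The parent of a level $j\ne0$ is obtained by lowering its first nonzero coordinate by one. Each box at the parent level splits into two boxes at level $j$.

Keep the level-zero box, with $\hat g=1$. In order of increasing $|j|$, test each box whose parent was kept, by showing its menu to $\lceil4\lambda/\eta\rceil$ new applicants. Keep the box if the share $\hat g_B$ choosing $s$ is at least $2\eta$.

Bernstein's inequality gives $|\hat g_B-F(B)|\le(F(B)+\eta)/2$. A kept box therefore has
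$$F(B)\ge\eta,\qquad\hat g_B/2\le F(B)\le3\hat g_B.$$
A rejected box has mass below $5\eta$. So does an untested box, since it lies inside a rejected one.

Each level keeps at most $1/\eta$ boxes and tests at most $2/\eta$. The pilot thus uses $O((G+1)^d\lambda/\eta^2)$ applicants.

**Frozen log.** Measure each kept box at each of the at most $P$ prices of $s$, with $\lceil\hat g_B\lambda/(p_0\eta^2)\rceil$ applicants. By (8), the error is at most $\sqrt6\,\eta+\eta/2\le3\eta$. Estimate every other box by zero. Each orthant then has error at most $5\eta(G+1)^d=5c\varepsilon$.

At each level, the kept shares sum to at most $2$. The total cost is therefore
$$O\big(P(G+1)^d\lambda/(p_0\eta^2)\big),$$
which is the stated bound. The procedure stops if it would exceed this budget, which can happen only on the failure event. □

### C.4 Proof of Theorem 3(b)

Suppose two instances have values of some $M_\pi$ that differ by $3\varepsilon$. Accuracy with probability $2/3$ on both forces total variation at least $1/3$. By Pinsker's inequality, the divergence is then at least $2/9$. Call the three offers $s,a,a'$.

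**Any design.** Fix prices of $a$ and $a'$. Let $F$ be uniform on a disc of types who choose $s$ at its highest grid price, and hence at all $P$ grid prices.

Under $q\equiv1/2$, one of these prices is attached to $s$ at most $N/P$ times in expectation. Raise $q_s$ by $3\varepsilon/p_s$ at that price only. This changes one target's default mass by $3\varepsilon$, and Lemma 4 bounds the divergence by $O(N\varepsilon^2/P)$. Hence $N\gtrsim P/\varepsilon^2$.

**Frozen logs.** We first build a perturbation that half-planes cannot detect. Let $\xi_1,\dots,\xi_n$ be pairwise non-parallel unit vectors such that every normal $z_s-z_{a''}$, for $a''\in\mathcal A\setminus\{s\}$, is orthogonal to one of them. Choose $\xi_1,\xi_2$ to generate the cone
$$\mathcal C=\{y:v_a^\top y\ge0,\ v_{a'}^\top y\ge0\}.$$
Take a smooth $\zeta$ supported in the open unit disc, with $(\partial_{\xi_3}\cdots\partial_{\xi_n}\zeta)(0)\neq0$. Put $\psi=\partial_{\xi_1}\cdots\partial_{\xi_n}\zeta$, scaled so that $|\psi|\le1$.

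The function $\psi$ integrates to zero along every line parallel to some $\xi_i$. It therefore integrates to zero over every half-plane bounded by such a line. Integrating along $\xi_1$ and then $\xi_2$ gives
$$\int_{\mathcal C}\psi=|\det(\xi_1,\xi_2)|\,(\partial_{\xi_3}\cdots\partial_{\xi_n}\zeta)(0)\neq0.$$

Let $x_\pi$ be the indifferent type of menu $\pi$, and let $t_\pi$ be its price for $s$. The pair $(x_\pi,t_\pi)$ determines $\pi$. Take open discs $D_\pi\subseteq\Theta$ of radius $\rho$ centred at $x_\pi$. Choose $\rho$ so small that discs with distinct centres are disjoint and no type in $D_\pi$ exits under $\pi$.

Say that a calibration menu *hits* $\pi$ if it gives $s$ the price $t_\pi$ and its focal region has a vertex in $D_\pi$. A menu hits at most $|\mathcal A|$ targets. The menus of a frozen log are chosen independently of the instance, so some $\pi$ is hit at most $N|\mathcal A|/P^3$ times in expectation.

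For this $\pi$, let $F$ be uniform on $D_\pi$. Compare $q\equiv1/2$ with
$$q_s(\theta,t)=\tfrac12+\Delta\,\psi\big((\theta-x_\pi)/\rho\big)\,\mathbf 1\{t=t_\pi\}.$$
Inside $D_\pi$, the region choosing $s$ under $\pi$ is $x_\pi+\mathcal C$. The two values of $M_\pi$ therefore differ by $c_2\Delta$, where $c_2>0$ depends only on the library. Set $\Delta=3\varepsilon/c_2$.

Now consider a focal region $R$ of positive mass with no vertex in $D_\pi$. Its boundary meets the disc in disjoint chords, so $D_\pi\setminus R$ is a disjoint union of caps. The perturbation integrates to zero over the disc and over each cap, and hence over $R$.

Only hits therefore contribute in Lemma 4, and each contributes at most $6\Delta^2$. Thus $2/9\le6\Delta^2N|\mathcal A|/P^3$, which gives $N\gtrsim P^3/\varepsilon^2$. □
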